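# Privacy Leakage under Prior Knowledge and Gaussian Correlation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlation between tuples changes what an adversary can learn from a noisy query answer. Li, Ren, Yang and Yang found the exact leakage of a Laplace-perturbed sum of Gaussian tuples, for every correlation pattern and every set of known tuples. Their proof evaluates a Gaussian–Laplace convolution and imports a lemma on its logarithmic derivative. We prove the same equality without either step. The upper bound is the triangle inequality, and the lower bound follows by cancelling one exponential moment. The argument also covers vector-valued linear queries. We further show that their chain rule for discrete data is false as stated, and give an exact finite formula in its place.

**Index Terms:** privacy leakage, correlated data, prior knowledge, Laplace mechanism.

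## I. Introduction

Differential privacy [2] compares the outputs of a mechanism on databases that differ in one tuple. When tuples are correlated, a hypothesis about one of them also changes the distribution of those the adversary has not seen. The leakage then depends on both the correlation and the adversary's prior knowledge [3], [4].

*Example 1.* Let $x_1,x_2$ be standard jointly Gaussian tuples with correlation $\rho$. An adversary who knows neither attacks $x_1$ after observing $r=x_1+x_2+z$, where $z$ is Laplace noise of scale $\lambda$. Writing $x_2=\rho x_1+w$ with $w$ independent of $x_1$, we get
$$r=(1+\rho)x_1+w+z.$$
Without $w$, a change of size $M$ in $x_1$ would leak $M|1+\rho|/\lambda$. One might expect $w$ to provide extra protection. In fact, it leaves the leakage unchanged.

Li et al. [1] announce two general formulas for the leakage: a closed form for Gaussian data (their Theorem 6) and a chain rule for discrete data (their Theorems 2 and 5). The chain rule admits counterexamples, so we take the closed form as the main theorem. Our contributions are the following.

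1. We prove the closed form in full, as an equality for arbitrary correlations and prior knowledge (Theorem 1). No lemma of [1] is used, and no convolution is evaluated.
2. We obtain the exact leakage of vector-valued linear queries by the same argument (Corollary 1).
3. We disprove the chain rule, even as an upper bound, and give a correct way to compute the discrete leakage (Propositions 1 and 2).

Section II reviews earlier work, and Section III fixes the notation. Sections IV and V treat continuous and discrete data, respectively. Section VI concludes.

## II. Related Work

### A. Upper Bounds under Data Correlation

Song et al. [5] showed that Laplace noise calibrated to the $\infty$-Wasserstein distance between conditional query distributions guarantees Pufferfish privacy. Ding [6] and Ding et al. [7, Theorem 1] give the triangle-inequality argument for distributions that are translates of each other. Gaussian priors are treated in [8], and further bounds for Gaussian data appear in [9]. The upper-bound half of our proof is this known translation argument, which goes back to the analysis of the Laplace mechanism [2]. It does not show that the bound is tight.

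### B. Exact Leakage under Prior Knowledge

Yang et al. [4] computed the leakage for a positively correlated Gaussian model, and [1] extended their method to general covariances. The proof in [1] expresses the output density through
$$G(x;b)=e^{x}\bigl(1-\Phi(x/b+b)\bigr)+e^{-x}\Phi(x/b-b),$$
where $\Phi$ is the standard normal distribution function. It then uses the mean value theorem and a lemma from [4], which says that $\partial_x\log G$ decreases from $1$ to $-1$. Tightness rests on these two limits. This is the only earlier proof of the general equality that we know.

For positively affiliated binary data, Ghosh and Kleinberg [10, Theorem 3.4 and Lemma 3.5] found the exact leakage of a noisy sum by considering outputs beyond the range of the sum. That is the closest idea to our lower bound, but a Gaussian sum has unbounded range. We use instead the standard fact that a likelihood-ratio bound passes to expectations of nonnegative functions (see, e.g., [11]), and apply it to an exponential. The Gaussian regression in our first step is textbook material [12]. Our contribution to Theorem 1 is the use of these simple tools to remove $G$ and its analysis.

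## III. Preliminaries

### A. Notations

A database is a random vector $\mathbf x=(x_1,\dots,x_n)$. The mechanism releases $r=s+z$, where $s=\sum_jx_j$ and $z$ is independent of $\mathbf x$ with density $e^{-|z|/\lambda}/(2\lambda)$.

The adversary $\mathcal A_{i,\mathcal K}$ attacks $x_i$ and knows $\mathbf x_{\mathcal K}$, where $\mathcal K\subseteq[n]\setminus\{i\}$. The remaining indices form the set $\mathcal U$. We write
$$\mathbf y=(x_i,\mathbf x_{\mathcal K}),\qquad s_{\mathcal U}=\sum_{j\in\mathcal U}x_j .$$
Either $\mathcal K$ or $\mathcal U$ may be empty.

### B. Privacy Leakage

Given $\mathbf y$, the output has density
$$p(r\mid\mathbf y)=\frac1{2\lambda}\,\mathbb E\bigl[e^{-|r-s|/\lambda}\bigm|\mathbf y\bigr].\tag{1}$$

**Definition 1** ([1], [4]). For a fixed value of $\mathbf x_{\mathcal K}$, the privacy leakage is
$$l_{\mathcal A_{i,\mathcal K}}=\sup_{x_i,x_i',r}\log\frac{p(r\mid x_i,\mathbf x_{\mathcal K})}{p(r\mid x_i',\mathbf x_{\mathcal K})}.\tag{2}$$
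For continuous data, the pairs are restricted by $|x_i-x_i'|\le M$. For discrete data, they range over the possible values of tuple $i$.

The densities (1) are positive and continuous in $r$, so using probabilities of output events in (2) gives the same supremum. For Gaussian data, conditioning refers to the usual Gaussian conditional distributions.

## IV. Privacy Leakage for Continuous Data

### A. Multivariate Gaussian Model

Let $\mathbf x\sim N_n(\boldsymbol\mu,\boldsymbol\Sigma)$. As in [1], we assume that $\operatorname{Cov}(\mathbf y)$ is invertible, which is automatic when $\boldsymbol\Sigma$ is. We use three elementary facts:

- Linear images of Gaussian vectors are Gaussian.
- Uncorrelated jointly Gaussian vectors are independent.
- Gaussian variables have finite exponential moments.

### B. Privacy Leakage Computation

**Theorem 1** ([1, Theorem 6]). *Let $\mu_{0i}$ be the coefficient of $x_i$ in the affine function $\mu_0=\mathbb E[s_{\mathcal U}\mid x_i,\mathbf x_{\mathcal K}]$. Then*
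$$l_{\mathcal A_{i,\mathcal K}}=\frac M\lambda\,|1+\mu_{0i}|.$$

*Proof.* Write $l=l_{\mathcal A_{i,\mathcal K}}$ and $D=M|1+\mu_{0i}|$.

*1) Reduction to a shift.* Put $\boldsymbol\beta=\operatorname{Cov}(\mathbf y)^{-1}\operatorname{Cov}(\mathbf y,s_{\mathcal U})$ and $w=s_{\mathcal U}-\boldsymbol\beta^\top\mathbf y$. Then $\operatorname{Cov}(\mathbf y,w)=0$, so $w$ is a Gaussian variable, possibly constant, independent of $\mathbf y$. Hence $\mu_0=\mathbb Ew+\boldsymbol\beta^\top\mathbf y$ and
$$r=(\mathbf 1+\boldsymbol\beta)^\top\mathbf y+(w+z).$$
Changing $x_i$ by $\delta$ therefore translates the output distribution by $(1+\mu_{0i})\delta$. Let $h(u)=\frac1{2\lambda}\mathbb E\,e^{-|u-w|/\lambda}$ be the density of $w+z$. Then (2) becomes
$$l=\sup_{u\in\mathbb R,\ |d|\le D}\log\frac{h(u-d)}{h(u)}.\tag{3}$$

*2) Upper bound.* The triangle inequality inside the expectation gives $h(u-d)\le e^{|d|/\lambda}h(u)$. Thus $l\le D/\lambda$.

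*3) Lower bound.* For $0<t<1/\lambda$, the number
$$m=\int e^{tu}h(u)\,du=\mathbb Ee^{tw}\cdot\mathbb Ee^{tz}$$
is positive and finite. By (3), $h(u-D)\le e^{l}h(u)$ for all $u$, so
$$e^{tD}m=\int e^{tu}h(u-D)\,du\le e^{l}m.$$
Cancelling $m$ gives $l\ge tD$. Letting $t\uparrow1/\lambda$ gives $l\ge D/\lambda$. ∎

The proof explains Example 1. The uncertainty about the unknown tuples enters Step 3 only through $m$, which cancels.

**Remark 1.** Steps 2 and 3 hold for any independent residual $w$ with $\mathbb Ee^{tw}<\infty$ for $0<t<1/\lambda$. Some tail condition is necessary. If $w$ is Laplace of scale $b>\lambda$, then Step 2 with $w$ and $z$ interchanged gives $l\le D/b$.

**Corollary 1.** *Suppose $A\mathbf x\in\mathbb R^k$ is released with independent Laplace noise of scale $\lambda$ in each coordinate. Let $\mathbf v$ be the vector of coefficients of $x_i$ in $\mathbb E[\mathbf x\mid\mathbf y]$. Then the leakage is $M\|A\mathbf v\|_1/\lambda$.*

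*Proof.* Let $B=\operatorname{Cov}(\mathbf x,\mathbf y)\operatorname{Cov}(\mathbf y)^{-1}$. As in Step 1, $\mathbf x-B\mathbf y$ is Gaussian and independent of $\mathbf y$, so changing $x_i$ by $\delta$ translates the output by $\delta A\mathbf v$. Step 2 with the $\ell_1$ norm gives the upper bound. In Step 3, use the shift $MA\mathbf v$ and the weight $e^{t\boldsymbol\sigma^\top\mathbf u}$, where $\boldsymbol\sigma$ is the sign vector of $A\mathbf v$. The moment is again finite for $0<t<1/\lambda$, and cancelling it gives $l\ge tM\|A\mathbf v\|_1$. Let $t\uparrow 1/\lambda$. ∎

For $\mathcal K=\emptyset$ we have $v_j=\Sigma_{ij}/\Sigma_{ii}$. The sum query then has leakage $\frac M\lambda\bigl|1+\sum_{j\ne i}\Sigma_{ij}/\Sigma_{ii}\bigr|$, which recovers [1, Corollary 2].

## V. Privacy Leakage for Discrete Data

For discrete data, changing $x_i$ can alter the shape of the conditional distribution of $s$ as well as its location. This section is independent of Section IV.

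### A. Privacy Leakage Computation

**Proposition 1.** *Suppose all tuples have finite domains, and let $V$ be the set of possible values of $s$. Then*
$$l_{\mathcal A_{i,\mathcal K}}=\max_{x_i,x_i'}\ \max_{r\in V}\ \log\frac{\mathbb E[e^{-|r-s|/\lambda}\mid x_i,\mathbf x_{\mathcal K}]}{\mathbb E[e^{-|r-s|/\lambda}\mid x_i',\mathbf x_{\mathcal K}]}.$$

*Proof.* Between consecutive points of $V$, each density (1) has the form $ae^{-r/\lambda}+be^{r/\lambda}$. A ratio of two such densities is a fractional linear function of $e^{2r/\lambda}$ with positive denominator, so it is monotone on that interval. On each of the half-lines $r\le\min V$ and $r\ge\max V$, the ratio is constant. Its maximum is therefore attained in $V$. ∎

### B. Failure of the Chain Rule

For two tuples with $x_1\in\{0,1\}$, Theorems 2 and 5 of [1] assert that
$$l_{\mathcal A_{1,\emptyset}}=\left|\frac1\lambda+\log\frac{\mathbb E[e^{-x_2/\lambda}\mid x_1=0]}{\mathbb E[e^{-x_2/\lambda}\mid x_1=1]}\right|.\tag{4}$$

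**Proposition 2.** *The right side of (4) can be smaller than the leakage, even for two positively correlated bits with full support. It can also vanish when the leakage is positive.*

*Proof.* Let $x_1$ be uniform and $\lambda=1/\log2$, so that $2\lambda\,p(r\mid x_1)=\mathbb E[2^{-|r-s|}\mid x_1]$. Consider two distributions:

- (a) $x_2\in\{0,1\}$, with $\Pr(x_2=1\mid x_1=0)=1/4$ and $\Pr(x_2=1\mid x_1=1)=1/2$.
- (b) $x_2\in\{0,2\}$, with $\Pr(x_2=2\mid x_1=0)=7/9$ and $\Pr(x_2=2\mid x_1=1)=2/9$.

The values of $2\lambda\,p(r\mid x_1)$ are as follows.

| | $r=0$ | $r=1$ | $r=2$ | $r=3$ |
|---|---|---|---|---|
| (a), $x_1=0$ | 7/8 | 5/8 | 5/16 | 5/32 |
| (a), $x_1=1$ | 3/8 | 3/4 | 3/4 | 3/8 |
| (b), $x_1=0$ | 5/12 | 1/2 | 5/6 | 5/12 |
| (b), $x_1=1$ | 5/12 | 5/6 | 1/2 | 5/12 |

Since $s\ge0$, the right side of (4) is the absolute log-ratio at $r=0$. It equals $\log(7/3)$ in (a) and $0$ in (b). By Proposition 1, the leakage is $\log(12/5)>\log(7/3)$ in (a) and $\log(5/3)>0$ in (b). ∎

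The argument in [1, Appendix A] replaces a supremum over all outputs by its value in the left tail. In (a), the maximum lies in the right tail, in agreement with [10]. In (b), it lies in the interior, so checking both tails would not repair the rule.

## VI. Conclusion

For Gaussian data, changing the attacked tuple translates the output distribution. The triangle inequality bounds the resulting leakage from above, and an exponential moment gives the matching lower bound. This proves the closed form of [1] without special functions or tail asymptotics. The discrete chain rule of [1] does not hold in general, but the discrete leakage can be computed exactly from the possible values of the sum.
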